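\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathcal E}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Exact Screening beyond Block Diagonal Structure for Multiple Gaussian Graphical Models: Blocks Joined by Class-Specific Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint estimation of $K$ precision matrices of order $p$ under a sparse clustered regularizer. Wang, Liu and Liu characterized when the solution is block diagonal. We give a necessary and sufficient condition for a much weaker structure, in which the blocks may be joined by edges as long as these edges form a forest in each class. The forests are unknown, they may differ between classes, and their union may have many cycles. The solution is nevertheless assembled from the same independent subproblems, and the forests are identified by a linear program built from pairwise data. The resulting screening rule never produces larger blocks than the block diagonal rule. For standardized data, we replace the linear program by a Kruskal algorithm that is coupled across classes. In $O(Kp^2(K+\log p))$ operations, it decides whether all $K$ estimated graphs are forests and, if so, returns the exact solution. On a family of noisy tree models, the largest subproblem shrinks from $p$ features to two.
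\end{abstract}

\noindent\textbf{Keywords:} Gaussian graphical model, clustered regularizer, screening rule, spanning forest, submodular function

\section{Introduction}

In a Gaussian graphical model, the zeros of the precision matrix describe conditional independence \cite{Lau}. When the same $p$ features are observed in $K$ related classes, it is natural to estimate the $K$ graphs together. Given sample covariance matrices $S^1,\dots,S^K$, the clustered multiple Gaussian graphical models (cMGGMs) \cite{DWW,WLL} do so by solving
\begin{equation}\label{P}
\min_{\Theta^1,\dots,\Theta^K\succ0}\ \sum_{k=1}^K\bigl(-\log\det\Theta^k+\langle S^k,\Theta^k\rangle\bigr)+\sum_{i\ne j}\phi(\Theta^1_{ij},\dots,\Theta^K_{ij}),
\end{equation}
where $\phi(y)=\mu_1\|y\|_1+\mu_2\sum_{k<l}|y_k-y_l|$. Throughout, each $S^k$ is positive semidefinite with positive diagonal, $\mu_1>0$ and $\mu_2\ge0$. The solution is denoted by $\hat\Theta$.

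Solvers based on eigenvalue decompositions spend $O(Kp^3)$ operations on each iteration, so it pays to split \eqref{P} beforehand. Put
\[
f(A)=|A|\mu_1+|A|(K-|A|)\mu_2,\qquad A\subseteq\{1,\dots,K\}.
\]
Wang, Liu and Liu \cite[Section 3]{WLL} showed that $\hat\Theta$ is block diagonal with respect to a partition $C_1,\dots,C_T$ of the features if and only if
\begin{equation}\label{old}
\Bigl|\sum_{k\in A}S^k_{ij}\Bigr|\le f(A)\quad\text{for all $A$ and all $i,j$ in different blocks.}
\end{equation}
Earlier rules of this kind treat one class \cite{MH,WFS}, two classes \cite{DWW}, and other fused models \cite{YLSWY,ZSP}. Tang et al.\ \cite{TYPX} allow class-specific blocks under the group penalty. All of these rules look for disconnected graphs. They give no decomposition when the estimated graphs are connected, even if each is a path. More broadly applicable screening is raised as a problem in \cite{WLL}.

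For a single class, some connected graphs can be handled. Fattahi and Sojoudi \cite{FS} express an acyclic graphical Lasso solution in closed form in terms of its edge set. They also give sufficient conditions on the data when the thresholded covariance graph is itself acyclic. Under an additional $M$-matrix constraint, Pavez et al.\ \cite{PEO} solve the acyclic case, and Wang, Ying and Palomar \cite{WYP} decompose the problem along the bridges of the thresholded graph. Under the same constraint, Lauritzen et al.\ \cite{LUZ} bound the estimated graph using path products in a maximum weight spanning forest, an object that goes back to Chow and Liu \cite{CL}. For several classes, Zhu, Liu and Sun \cite{ZLS} iterate Kruskal's algorithm to reach a local optimum of a different, forest-constrained objective.

We seek an exact criterion for \eqref{P} with no sign constraint and no assumption on the thresholded graph. The difficulty is that a pair of features has no fixed weight in a class: its fitted covariance depends on which other classes select that pair. Section \ref{ex1} shows that separate spanning forest computations can fail for this reason. Our contributions are the following.
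\begin{enumerate}
\item We characterize when $\hat\Theta$ is \emph{block acyclic}, meaning that in each class the edges between blocks form a forest on the blocks (Theorem \ref{main}). The condition is \eqref{old} with $S$ replaced by $S-W$, where $W$ is built from the block subproblems and from pairs of features. The forests need not be known. The theorem of \cite{WLL} is the case in which they are empty.
\item We derive a screening rule that uses only $S$, $\mu_1$ and $\mu_2$. On every input, its partition refines each partition allowed by \eqref{old}. It consists of singletons exactly when all estimated graphs are forests (Corollary \ref{rule}).
\item When the sample variances agree across classes, as they do after standardization, we find all $K$ forests in one greedy pass of $O(Kp^2(K+\log p))$ operations (Theorem \ref{greedy}). The input itself has order $Kp^2$ entries.
\end{enumerate}

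Section \ref{pre} collects facts about the regularizer and the log-determinant function. Section \ref{screen} proves the criterion and the screening rule, and Section \ref{alg} develops the greedy algorithm. Section \ref{ex} gives examples, and Section \ref{con} concludes.

\medskip\noindent\textbf{Notation.}
Let $[K]=\{1,\dots,K\}$, and let $x(A)=\sum_{k\in A}x_k$ for $x\in\R^K$. For a tuple $X$ of $K$ symmetric matrices and a pair $e=\{i,j\}$ with $i\neq j$, write $X^k_e=X^k_{ij}$ and $X_e=(X^1_e,\dots,X^K_e)$. Tuples are inverted class by class. The principal submatrix of $M$ on $U$ is $M[U]$, the diagonal part of $M$ is $\Diag M$, and $(\cdot)^0$ denotes padding with zeros. We set
\[
d^k_e=(S^k_{ii}S^k_{jj})^{1/2},\qquad \B=\{x\in\R^K:\ |x(A)|\le f(A)\text{ for all }A\subseteq[K]\}.
\]
Finally, $I(\rho)=-\log(1-\rho^2)$ for $|\rho|<1$, and $I(\rho)=+\infty$ otherwise.

\section{Preliminaries}\label{pre}

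\subsection{Properties of the regularizer}

The first proposition is the standard level set description of a cut penalty; see \cite{Bach}. Its case $y=0$ is the key lemma behind \eqref{old}.

\begin{proposition}\label{sub}
We have $\phi(y)=\max_{x\in\B}\langle x,y\rangle$, and the following are equivalent:
\begin{itemize}
\item[(i)] $x\in\partial\phi(y)$;
\item[(ii)] $x\in\B$ and $\langle x,y\rangle=\phi(y)$;
\item[(iii)] $x\in\B$ and $\eps x(E)=f(E)$ whenever $E=\{k:\eps y_k\ge\lambda\}$ with $\eps=\pm1$ and $\lambda>0$.
\end{itemize}
In particular, $\partial\phi(y)$ is unchanged if one odd, strictly increasing function is applied to all coordinates of $y$.
\end{proposition}
\begin{proof}
Write $E^\eps_\lambda=\{k:\eps y_k\ge\lambda\}$. Checking one term at a time gives
\begin{equation}\label{layer}
\phi(y)=\sum_{\eps=\pm1}\int_0^\infty f(E^\eps_\lambda)\,d\lambda,\qquad
\langle x,y\rangle=\sum_{\eps=\pm1}\int_0^\infty\eps x(E^\eps_\lambda)\,d\lambda .
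\end{equation}
Thus $x\in\B$ implies $\langle x,\cdot\rangle\le\phi$, and the converse follows by testing signed indicator vectors. Since $\phi$ is sublinear, it is the support function of $\B$, and (i) is equivalent to (ii). Each nonempty level set occurs for an interval of $\lambda$ of positive length, so \eqref{layer} shows that (ii) is equivalent to (iii).
\end{proof}

\begin{proposition}\label{kkt}
Problem \eqref{P} has a unique solution. A positive definite tuple $\Theta$ with inverse $\Upsilon$ is this solution if and only if
\begin{equation}\label{KKT}
\Upsilon^k_{ii}=S^k_{ii}\ \text{ for all }i,k,\qquad S_e-\Upsilon_e\in\partial\phi(-\Theta_e)\ \text{ for all pairs }e.
\end{equation}
\end{proposition}
\begin{proof}
The set $\B$ contains $[-\mu_1,\mu_1]^K$. For small $\eta>0$, the matrices $M^k=(1-\eta)S^k+\eta\Diag S^k$ are therefore positive definite and satisfy $M_e-S_e\in\B$. Hence the objective is at least $\sum_k(-\log\det\Theta^k+\langle M^k,\Theta^k\rangle)$, which has compact sublevel sets. This gives existence, and strict convexity gives uniqueness. Since $\phi$ is even, \eqref{KKT} is the first order condition.
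\end{proof}

\subsection{Properties of the log-determinant function}

We begin with a problem on one pair $e$, in which only the classes in $Z\subseteq[K]$ may use $e$ as an edge:
\begin{equation}\label{pair}
g_e(Z)=\min\Bigl\{\sum_{k\in Z}I(w_k/d^k_e):\ w\in\R^K,\ S_e-w\in\B\Bigr\}.
\end{equation}
The feasible set is compact, and the objective is finite at $(1-\eta)S_e$, which is feasible for small $\eta>0$. So the minimum is finite and attained. By strict convexity, the optimal coordinates with $k\in Z$ are unique; we call them $w^k_e(Z)$. They all vanish if $S_e\in\B$.

\begin{proposition}\label{pairprop}
Problem \eqref{pair} has the following properties.
\begin{itemize}
\item[(a)] Let $w$ be feasible with finite objective. Put $y_k=w_k/((d^k_e)^2-w_k^2)$ for $k\in Z$, and $y_k=0$ otherwise. Then $w$ is optimal if and only if $\langle S_e-w,y\rangle=\phi(y)$.
\item[(b)] Suppose that $d^k_e$ does not depend on $k$. Then $(w^k_e(Z))_{k\in Z}=\Prox_{\phi_Z}((S^k_e)_{k\in Z})$, where $\phi_Z$ is the clustered regularizer on $\R^Z$ with parameters $\mu_1+(K-|Z|)\mu_2$ and $\mu_2$. Moreover, $|w^k_e(Z)|\le\max_{l\in Z}|S^l_e|$.
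\item[(c)] The set function $g_e$ is supermodular.
\end{itemize}
\end{proposition}
\begin{proof}
(a) The gradient of the objective at $w$ is $2y$. Hence $w$ is optimal exactly when $S_e-w$ maximizes $\langle\cdot,y\rangle$ over $\B$.

(b) Let $w$ be optimal, and let $u$ equal $w$ on $Z$ and zero elsewhere. By (a) and Proposition \ref{sub}, $S_e-w\in\partial\phi(y)=\partial\phi(u)$. The restriction of $\phi$ to vectors supported on $Z$ is $\phi_Z$. Thus $(S^k_e-u_k)_{k\in Z}$ is a subgradient of $\phi_Z$ at $(u_k)_{k\in Z}$, which is the first claim. If $m=\|u\|_\infty>0$, choose $\eps$ so that $E=\{k:\eps u_k=m\}$ is nonempty. Then $\eps S_e(E)-m|E|=f(E)>0$, which gives the second claim.

(c) Let $h_k(a)=\sup_b\{2ab-I(b/d^k_e)\}$. This function is even and convex, and $h_k(0)=0$. Put
\[
\Psi(z)=2\langle S_e,z\rangle-2\phi(z)-\sum_kh_k(z_k).
\]
If $w$ is feasible and $\supp z\subseteq Z$, then
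\[
\sum_{k\in Z}I(w_k/d^k_e)\ge2\langle w,z\rangle-\sum_kh_k(z_k)\ge\Psi(z).
\]
By (a), both inequalities are equalities for an optimal $w$ and $z=y$. So $g_e(Z)=\max\{\Psi(z):\supp z\subseteq Z\}$.

For $u,v\ge0$ we have $\phi(u-v)\le\phi(u)+\phi(v)$ and $h_k(u_k-v_k)\le h_k(u_k)+h_k(v_k)$, with equality if the supports are disjoint. It follows that $g_e=g^++g^-$, where
\[
g^\eps(Z)=\sup\{\Psi(\eps u):\ u\ge0,\ \supp u\subseteq Z\}.
\]
The function $f$ is concave in $|A|$, hence submodular. So \eqref{layer} gives $\phi(u\vee v)+\phi(u\wedge v)\le\phi(u)+\phi(v)$ for the coordinatewise maximum and minimum. The other terms of $\Psi$ are separable, and therefore
\[
\Psi(\eps(u\vee v))+\Psi(\eps(u\wedge v))\ge\Psi(\eps u)+\Psi(\eps v).
\]
Taking suprema shows that $g^+$ and $g^-$ are supermodular.
\end{proof}

Now fix a partition $C_1,\dots,C_T$, and let $\E$ be the set of pairs whose ends lie in different blocks. We regard $\E$ as the edge set of a multigraph on the $T$ blocks. A \emph{block forest} is an acyclic subset $F\subseteq\E$; two pairs joining the same two blocks count as a cycle. The elements of $F$ are its \emph{links}. A matrix is \emph{supported on $F$} if it vanishes on $\E\setminus F$, with no restriction inside the blocks.

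Let $G_F$ be the graph on the features that consists of $F$ and a clique on each block. Two features connected in $G_F$ are joined by a unique shortest path, their \emph{route}. It follows the links between their blocks and uses at most one edge inside each block. The next result is the classical formula for decomposable models \cite[Chapter 5]{Lau}, applied to $G_F$.

\begin{proposition}\label{glue}
Let $F$ be a block forest. Prescribe the entries of a symmetric matrix on the diagonal and on the edges of $G_F$, so that the submatrix on each block and on each link is positive definite. There is exactly one completion $W\succ0$ whose inverse is supported on $F$, and
\begin{equation}\label{inv}
W^{-1}=\sum_{t=1}^T\bigl(W[C_t]^{-1}\bigr)^0+\sum_{e\in F}\bigl(W[e]^{-1}-(\Diag W[e])^{-1}\bigr)^0 .
\end{equation}
The correlation $\rho_{ij}=W_{ij}/(W_{ii}W_{jj})^{1/2}$ is the product of the correlations along the route from $i$ to $j$, and is zero if there is no route. In particular, if $e\in\E\setminus F$ and $e'$ is a link on its route, then
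\begin{equation}\label{decay}
|\rho_e|\le|\rho_{e'}|,\quad\text{with strict inequality if }\rho_{e'}\ne0.
\end{equation}
\end{proposition}
\begin{proof}
Let $q_U$ and $q_V$ be centered Gaussian densities on index sets with $U\cap V=\{v\}$, having the same marginal $q_v$. Then $q_Uq_V/q_v$ is a centered Gaussian density with marginals $q_U$ and $q_V$. Its precision matrix is the sum of their padded precision matrices minus that of $q_v$. The two sides are independent given the coordinate $v$, so $\rho_{ij}=\rho_{iv}\rho_{vj}$ for $i\in U$ and $j\in V$.

Build each tree of $F$ from one block by repeatedly attaching a link and then the block at its other end. Make distinct trees independent. This gives \eqref{inv} and the product formula. The route of $e\in\E\setminus F$ has at least two edges, each with correlation of modulus less than one, so \eqref{decay} follows.

If $W'$ is another such completion, then $\langle W^{-1}-W'^{-1},W-W'\rangle=0$, because one factor vanishes at each position. Strict convexity of $-\log\det$ gives $W=W'$.
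\end{proof}

\section{The screening rule for block acyclic solutions}\label{screen}

In this section we extend \eqref{old} to solutions with edges between the blocks. Let
\[
\hat F^k=\{e\in\E:\ \hat\Theta^k_e\ne0\},\qquad k\in[K].
\]
We call $\hat\Theta$ \emph{block acyclic} if every $\hat F^k$ is a block forest. It is block diagonal if every $\hat F^k$ is empty. From now on, $\Upsilon=\hat\Theta^{-1}$ and $\rho^k_e=\Upsilon^k_e/d^k_e$.

To a tuple $F=(F^1,\dots,F^K)$ of block forests we attach a candidate $W=W(F)$ for $\Upsilon$. Let $\Theta_t$ solve \eqref{P} on the features of $C_t$ alone, and let $Z_e=\{k:e\in F^k\}$. Prescribe
\[
W^k[C_t]=(\Theta^k_t)^{-1},\qquad W^k_e=w^k_e(Z_e)\quad(e\in F^k).
\]
Then $W^k_{ii}=S^k_{ii}$ by \eqref{KKT}, and $|W^k_e|<d^k_e$ on the links. We may therefore complete $W^k$ by Proposition \ref{glue}. We first treat known forests. For $K=1$, formula \eqref{sol} below has the form found in \cite{FS,WYP}.

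\begin{theorem}\label{known}
Let $F$ be a tuple of block forests and $W=W(F)$. Then $\hat\Theta^k$ is supported on $F^k$ for every $k$ if and only if $S_e-W_e\in\B$ for all $e\in\E$. In that case $\hat\Theta=W^{-1}$, that is,
\begin{equation}\label{sol}
\hat\Theta^k_{ij}=\begin{cases}
(\Theta^k_t)_{ii}+\dfrac1{S^k_{ii}}\displaystyle\sum_{e\in F^k:\,i\in e}\frac{(W^k_e)^2}{(d^k_e)^2-(W^k_e)^2},& i=j\in C_t,\\[4mm]
(\Theta^k_t)_{ij},& i\ne j,\ \ i,j\in C_t,\\[1mm]
-W^k_e/\bigl((d^k_e)^2-(W^k_e)^2\bigr),& e=\{i,j\}\in F^k,\\[1mm]
0,&\text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
Suppose that $S_e-W_e\in\B$ on $\E$, and put $\Theta=W^{-1}$. By \eqref{inv}, $\Theta$ is the right side of \eqref{sol}. Inside a block, $W$ agrees with $\Theta_t^{-1}$, and $\Theta$ agrees with $\Theta_t$ off the diagonal. So \eqref{KKT} holds there.

For $e\in\E$, let $w$ solve \eqref{pair} with $Z=Z_e$. The vector $y$ of Proposition \ref{pairprop}(a) equals $-\Theta_e$. Since $W_e$ and $w$ agree on $Z_e\supseteq\supp y$, we get $\langle S_e-W_e,y\rangle=\phi(y)$. Together with $S_e-W_e\in\B$, this is \eqref{KKT} at $e$. Hence $\Theta=\hat\Theta$.

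Conversely, suppose that each $\hat\Theta^k$ is supported on $F^k$. Then $\Upsilon^k$ is the completion of its own entries, so it satisfies \eqref{inv}. Thus $\Upsilon^k[C_t]^{-1}$ and $\hat\Theta^k[C_t]$ agree off the diagonal. By \eqref{KKT}, the tuple $(\Upsilon^k[C_t]^{-1})_k$ solves the problem on $C_t$, and so equals $\Theta_t$.

For $e\in\E$, the vector $\Upsilon_e$ is feasible in \eqref{pair}, and for $Z=Z_e$ its associated vector $y$ is $-\hat\Theta_e$. By \eqref{KKT} and Proposition \ref{pairprop}(a), it is optimal. Hence $\Upsilon$ and $W$ have the same prescribed entries. Uniqueness of the completion gives $\Upsilon=W$, and therefore $S_e-W_e\in\B$.
\end{proof}

With all $F^k$ empty, Theorem \ref{known} is the criterion \eqref{old}. In general there are exponentially many tuples $F$, and we must find the right one without knowing $\hat\Theta$.

Let $Q\subseteq[0,1]^\E$ be the convex hull of the incidence vectors of block forests. This is Edmonds' forest polytope \cite{Edm}, which has been used for structure learning in \cite{KB}. Consider
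\begin{equation}\label{LP}
\max_{\xi^1,\dots,\xi^K\in Q}\ \sum_{e\in\E}\int_0^1g_e\bigl(\{k:\xi^k_e\ge\lambda\}\bigr)\,d\lambda .
\end{equation}
Each integral is the Lov\'asz extension of $g_e$. The Lov\'asz extension of a supermodular function is concave and piecewise linear \cite{Lov}, so \eqref{LP} is a linear program by Proposition \ref{pairprop}(c). Evaluating it takes at most $K$ problems \eqref{pair} for each pair with $S_e\notin\B$. It does not involve the block subproblems.

For any optimal $\xi$, define
\begin{equation}\label{Fstar}
F_*^k=\{e\in\E:\ \xi^k_e=1\}.
\end{equation}
This is a block forest, since it lies in every forest that occurs in a convex decomposition of $\xi^k$. Two lemmas show that it is the right choice. The first is the usual exchange argument.

\begin{lemma}\label{exch}
Let $H$ be a block forest, and let $c:\E\to[0,\infty)$ be positive on $H$. For each $e\in\E\setminus H$, suppose that $c_e=0$ if $e$ has no route in $G_H$, and that otherwise $c_e<c_{e'}$ for every link $e'$ on its route. Then $H$ is a block forest of maximum weight, and every block forest of maximum weight contains $H$.
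\end{lemma}
\begin{proof}
Let $F$ have maximum weight, and suppose that $e'\in H\setminus F$. Since $c_{e'}>0$, the set $F\cup\{e'\}$ contains a cycle through $e'$. Let $U$ be the component of $H\setminus\{e'\}$ containing one end of $e'$. The cycle has another edge $e$ with exactly one end in $U$. Then $e\notin H$, and either $e$ has no route in $G_H$ or its route uses $e'$. In both cases $c_e<c_{e'}$, so replacing $e$ by $e'$ gives a heavier block forest, a contradiction.

Thus $H\subseteq F$. The elements of $F\setminus H$ have no route in $G_H$, because $F$ is acyclic. They therefore have weight zero.
\end{proof}

\begin{lemma}\label{tight}
If $\hat\Theta$ is block acyclic, then $\hat F^k\subseteq F^k_*$ for all $k$ and every optimal solution of \eqref{LP}.
\end{lemma}
\begin{proof}
Put $c^k_e=I(\rho^k_e)$. By \eqref{inv}, $c^k$ is positive on $\hat F^k$. By Proposition \ref{glue}, Lemma \ref{exch} applies to $\hat F^k$ and $c^k$.

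Since $\Upsilon_e$ is feasible in \eqref{pair}, we have $g_e(Z)\le\sum_{k\in Z}c^k_e$ for every $Z$. By Theorem \ref{known}, $\Upsilon=W(\hat F)$, so equality holds for $Z=\{k:e\in\hat F^k\}$. For every feasible $\xi$ it follows that
\[
\sum_{e\in\E}\int_0^1g_e(\{k:\xi^k_e\ge\lambda\})\,d\lambda\ \le\ \sum_k\sum_{e\in\E}c^k_e\xi^k_e\ \le\ \sum_k\sum_{e\in\hat F^k}c^k_e,
\]
with equality throughout at the incidence vectors of $\hat F^1,\dots,\hat F^K$. Hence, for an optimal $\xi$, each $\xi^k$ is a convex combination of block forests of maximum $c^k$-weight. All of these contain $\hat F^k$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $C_1,\dots,C_T$ be any partition of the features, let $F_*$ be given by \eqref{Fstar}, and let $W=W(F_*)$. The solution of \eqref{P} is block acyclic if and only if
\begin{equation}\label{new}
\Bigl|\sum_{k\in A}\bigl(S^k_{ij}-W^k_{ij}\bigr)\Bigr|\le|A|\mu_1+|A|(K-|A|)\mu_2
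\end{equation}
for all $A\subseteq[K]$ and all $i,j$ in different blocks. In that case the solution is given by \eqref{sol} with $F=F_*$.
\end{theorem}
\begin{proof}
If \eqref{new} holds, Theorem \ref{known} gives \eqref{sol} and $\hat F^k\subseteq F^k_*$, so $\hat\Theta$ is block acyclic. Conversely, if $\hat\Theta$ is block acyclic, then $\hat\Theta^k$ is supported on $F^k_*$ by Lemma \ref{tight}. Theorem \ref{known} then gives \eqref{new}.
\end{proof}

If \eqref{old} holds, all link values vanish and \eqref{new} reduces to \eqref{old}. For each pair, \eqref{new} can be checked with one sort, since only the largest and smallest sums of each cardinality matter.

We next choose the partition from the data. For $e\in\E$, let $V^k_e$ be $d^k_e$ times the product of $W^k_{e'}/d^k_{e'}$ over the \emph{links} $e'$ on the route of $e$ in $G_{F_*^k}$. Put $V^k_e=0$ if there is no route. Let $D_e$ be the set of classes in which the route of $e$ uses an edge inside a block. The condition
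\begin{equation}\label{safe}
\bigl|S_e(A)-V_e(A\setminus D_e)\bigr|+\sum_{k\in A\cap D_e}|V^k_e|\le f(A)\quad\text{for all }A\subseteq[K]
\end{equation}
does not depend on the block solutions $\Theta_t$. The \emph{screening rule} starts from singleton blocks and computes $F_*$. If \eqref{safe} fails at some $e\in\E$, it merges the two blocks that meet $e$ and repeats.

\begin{corollary}\label{rule}
The screening rule stops after at most $p-1$ merges. For its final partition, $\hat\Theta$ is block acyclic and is given by \eqref{sol}. This partition refines every partition that satisfies \eqref{old}. It consists of singletons if and only if the graphs of $\hat\Theta^1,\dots,\hat\Theta^K$ are all forests.
\end{corollary}
\begin{proof}
Each merge lowers the number of blocks by one. By the product formula, $W^k_e=V^k_e$ for $k\notin D_e$, and $|W^k_e|\le|V^k_e|$ for $k\in D_e$. So \eqref{safe} implies \eqref{new}. For singleton blocks, every $D_e$ is empty and the two conditions coincide. Theorem \ref{main} now gives all claims except refinement.

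Let $\Pi$ satisfy \eqref{old}, and suppose that the current partition refines $\Pi$. Let $e$ join two blocks of $\Pi$. Any route of $e$ contains a link $e'$ joining two blocks of $\Pi$, and the values on $e'$ vanish because $S_{e'}\in\B$. Thus $V_e=0$, and \eqref{safe} holds at $e$. The next merge therefore takes place inside a block of $\Pi$.
\end{proof}

\section{An algorithm for the forests}\label{alg}

This section gives two settings in which a greedy method replaces \eqref{LP}.

\subsection{A coupled Kruskal algorithm}

Assume that
\begin{equation}\label{H}
S^1_{ii}=\dots=S^K_{ii}\quad\text{for every }i,
\end{equation}
and write $d_e$ for the common value of $d^k_e$. This holds for sample correlation matrices, and it is no restriction when $K=1$.

As in Kruskal's algorithm \cite{Kru}, links are added in order of decreasing strength. Here, however, a pair can enter several classes in one step, and its score changes as the forests grow. The set $L^\eps_e$ records the classes that have accepted $e$ with sign $\eps$. The set $O_e$ consists of the classes $k$ in which the two blocks meeting $e$ are not yet connected by $F^k$. Note that $O_e\cap L^\eps_e=\emptyset$.

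\begin{algo}[Coupled Kruskal algorithm]\label{A}
Start with $F^k=\emptyset$ and $L^\eps_e=\emptyset$ for all $k$, $e\in\E$ and $\eps=\pm1$.
\begin{enumerate}
\item Among all $e\in\E$, $\eps=\pm1$ and nonempty $A\subseteq O_e$, choose a triple maximizing
\[
\tau(e,\eps,A)=\frac{\eps S_e(A)-f(L^\eps_e\cup A)+f(L^\eps_e)}{|A|\,d_e}.
\]
\item If there is no such triple, or the maximum is at most zero, return $F$.
\item Add $e$ to $F^k$ for each $k\in A$, replace $L^\eps_e$ by $L^\eps_e\cup A$, and go to Step 1.
\end{enumerate}
\end{algo}

\begin{theorem}\label{greedy}
Assume \eqref{H}. Algorithm \ref{A} returns a tuple of block forests in $O(Kp^2(K+\log p))$ operations on real numbers. If $\hat\Theta$ is block acyclic, the output is exactly $(\hat F^1,\dots,\hat F^K)$, however ties are broken. Consequently, Theorem \ref{main} and Corollary \ref{rule} hold with this output in place of $F_*$.
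\end{theorem}
\begin{proof}
Each iteration adds at least one link, and $A\subseteq O_e$ keeps the sets $F^k$ acyclic. So the algorithm terminates with block forests.

\emph{Cost.} Sort each vector $S_e$ once. Since $f$ depends only on cardinality, the best $A$ of a given size consists of the largest values $\eps S^k_e$ with $k\in O_e$. The best score of a pair is thus found in $O(K)$ operations. Keep these scores in a heap. When two trees merge in class $k$, list the pairs with one end in each tree, delete $k$ from their sets $O_e$, and refresh their scores. Each $(e,k)$ is deleted at most once, and $L^\eps_e$ changes only when $O_e$ does. There are therefore $O(Kp^2)$ refreshes, each of cost $O(K+\log p)$.

\emph{An invariant.} Suppose that $\hat\Theta$ is block acyclic. Put $x_e=S_e-\Upsilon_e$. Let $u^k_e=\rho^k_e$ if $e\in\hat F^k$, and $u^k_e=0$ otherwise. By \eqref{inv},
\[
-\hat\Theta^k_e=\frac{u^k_e}{d_e(1-(u^k_e)^2)}.
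\]
So $u^k_e\ne0$ exactly when $e\in\hat F^k$. The right side is an odd, strictly increasing function of $u^k_e$, and by \eqref{H} it is the same function in all classes. Hence \eqref{KKT} and Proposition \ref{sub} give
\begin{equation}\label{xu}
x_e\in\partial\phi(u_e).
\end{equation}
Call $(e,k)$ \emph{pending} if $e\in\hat F^k\setminus F^k$. Let $m$ be the largest $|\rho^k_e|$ over pending $(e,k)$, with $m=0$ if there are none. We show by induction that, for all $e$ and $\eps$,
\begin{itemize}
\item[(I1)] $\eps u^k_e>0$ and $\eps u^k_e\ge m$ for every $k\in L^\eps_e$;
\item[(I2)] $\eps x_e(L^\eps_e)=f(L^\eps_e)$.
\end{itemize}
Both hold initially. Assume that they hold before Step 1. Then $F^k\subseteq\hat F^k$ by (I1).

\emph{No score exceeds $m$.} Let $k\in O_e$. If $e\in\hat F^k$, then $(e,k)$ is pending, so $|\rho^k_e|\le m$. If $e$ has no route in $G_{\hat F^k}$, then $\rho^k_e=0$. In the remaining case, the route of $e$ contains a pending link because $k\in O_e$, and \eqref{decay} gives $|\rho^k_e|<m$. Thus $|\rho^k_e|\le m$ always, and for $m>0$ equality forces $(e,k)$ to be pending.

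Substituting $S_e=\Upsilon_e+x_e$ and using (I2), we obtain
\begin{equation}\label{score}
\tau(e,\eps,A)=\frac1{|A|}\sum_{k\in A}\eps\rho^k_e-\frac{f(L^\eps_e\cup A)-\eps x_e(L^\eps_e\cup A)}{|A|\,d_e}\le m,
\end{equation}
since $x_e\in\B$. If $m=0$, then $F=\hat F$ and the algorithm stops.

\emph{If $m>0$, some score equals $m$.} Choose a pending $(e,k)$ and a sign $\eps$ with $\eps u^k_e=m$. Let $E=\{l:\eps u^l_e\ge m\}$. Then $L^\eps_e\subseteq E$ by (I1), and $A=E\setminus L^\eps_e$ contains $k$.

Let $l\in A$. Then $e\in\hat F^l$, and $l\notin L^{-\eps}_e$ by (I1), so $(e,l)$ is pending. It follows that $\eps\rho^l_e=m$. Also $l\in O_e$, because $F^l\cup\{e\}\subseteq\hat F^l$ is acyclic. Finally, $\eps x_e(E)=f(E)$ by \eqref{xu} and Proposition \ref{sub}. So $(e,\eps,A)$ is admissible and has score $m$.

\emph{The update.} For $m>0$, the triple chosen in Step 1 therefore gives equality in \eqref{score}. For this triple, every $k\in A$ has $\eps\rho^k_e=m$, so $(e,k)$ is pending and $\eps u^k_e=m$. Moreover, $\eps x_e(L^\eps_e\cup A)=f(L^\eps_e\cup A)$. Since $m$ cannot increase, Step 3 preserves (I1) and (I2).

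The algorithm thus stops exactly when $F=\hat F$. The last assertion follows by using this fact in place of Lemma \ref{tight}.
\end{proof}

\begin{corollary}\label{forest}
Under \eqref{H}, $O(Kp^2(K+\log p))$ operations suffice to decide whether the graphs of $\hat\Theta^1,\dots,\hat\Theta^K$ are all forests and, if they are, to compute $\hat\Theta$ exactly.
\end{corollary}
\begin{proof}
Use singleton blocks, whose solutions are the numbers $1/S^k_{ii}$, and run Algorithm \ref{A}. By Proposition \ref{pairprop}(b), the link values of a pair are given by a clustered Lasso proximal mapping. This costs $O(K\log K)$ by sorting, isotonic regression and soft thresholding \cite{LLST}. Traversing each forest from each feature gives all route products in $O(Kp^2)$ operations. It remains to check \eqref{new}, at cost $O(p^2K\log(2K))$, and to evaluate \eqref{sol}.
\end{proof}

\subsection{A common forest with arbitrary variances}

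If the classes share one forest, assumption \eqref{H} can be dropped and the ordinary Kruskal algorithm suffices.

\begin{proposition}\label{common}
Let $F_0$ be a block forest of maximum weight for the weights $g_e([K])$. Then $\bigcup_k\hat F^k$ is a block forest if and only if \eqref{new} holds with $W=W(F_0,\dots,F_0)$.
\end{proposition}
\begin{proof}
Sufficiency follows from Theorem \ref{known}. Conversely, let $H=\bigcup_k\hat F^k$ be a block forest. We have $g_e([K])\le\sum_kI(\rho^k_e)$ on $\E$. Theorem \ref{known}, applied to $(H,\dots,H)$, gives equality on $H$, where the sum is positive. Apply Proposition \ref{glue} with the forest $H$ in every class. Each link of $H$ has a nonzero correlation in some class, so the hypotheses of Lemma \ref{exch} hold. Thus $H\subseteq F_0$, and Theorem \ref{known} gives \eqref{new}.
\end{proof}

\section{Examples}\label{ex}

\subsection{Why the classes must be coupled}\label{ex1}

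Let $K=2$, $p=3$, $\mu_1=0.01$ and $\mu_2=0.05$, so that $f(\{k\})=0.06$ and $f(\{1,2\})=0.02$. Take unit diagonals and
\[
S_{\{1,2\}}=S_{\{1,3\}}=(0.86,\,-0.02),\qquad S_{\{2,3\}}=(0.62,\,0.03).
\]
Both matrices are positive definite, and every pair violates the inequality in \eqref{old}.

With singleton blocks, Algorithm \ref{A} first adds $\{1,2\}$ and $\{1,3\}$ to class 1, with score $0.8$. It then adds them to class 2, with score $0.02$. This gives $W_{\{1,2\}}=W_{\{1,3\}}=(0.8,0.02)$ and $W_{\{2,3\}}=(0.64,0.0004)$. The residuals $(0.06,-0.04)$ and $(-0.02,0.0296)$ lie in $\B$, so $\hat\Theta=W^{-1}$.

The pair $\{2,3\}$ is absent from the solution, although it is the heaviest pair of $S^2$ in absolute value. It remains the heaviest after joint thresholding, since $\Prox_\phi(S_{\{2,3\}})=(0.56,0.07)$. A separate spanning forest computation in class 2 would select it under either weighting.

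\subsection{Noisy tree models}

The next result shows that the gain over \eqref{old} is stable under noise. It places no restriction on the degrees of the trees or on how they differ between classes.

\begin{proposition}\label{trees}
Let $\Sigma^k\succ0$ be a correlation matrix whose inverse has a spanning tree $H^k$ as its graph, with edge correlations of modulus in $[a,b]$. Let $S^k$ have unit diagonal, with $|S^k_{ij}-\Sigma^k_{ij}|\le\delta$. Put $\nu=\mu_1+(K-1)\mu_2+\delta$ and $r=b+\delta$, and suppose that
\[
a>\nu,\qquad r\le\tfrac12,\qquad 2r\nu+\delta\le\mu_1-(K-1)\mu_2 .
\]
Then the graph of $\hat\Theta^k$ is $H^k$ for every $k$. Hence the screening rule returns $p$ singletons and Corollary \ref{forest} yields $\hat\Theta$, whereas \eqref{old} holds only for the partition with one block.
\end{proposition}
\begin{proof}
Use singleton blocks, and put $W=W(H^1,\dots,H^K)$ and $x_e=S_e-W_e$. Feasibility in \eqref{pair} gives $|x_e(A)|\le f(A)$ for $A\subseteq Z_e$. In particular, $|W^k_e-\Sigma^k_e|\le\nu$ on $H^k$, so $W^k_e\ne0$ there. Also $|W^k_e|\le r$ on $H^k$, by Proposition \ref{pairprop}(b).

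If $e\notin H^k$, then $W^k_e$ and $\Sigma^k_e$ are products along the same route, of length $\ell\ge2$. Telescoping gives
\[
|x^k_e|\le\ell r^{\ell-1}\nu+\delta\le2r\nu+\delta\le\mu_1-(K-1)\mu_2 .
\]
Adding one element to a set raises $f$ by at least $\mu_1-(K-1)\mu_2$. Therefore, for every $A$,
\[
|x_e(A)|\le f(A\cap Z_e)+|A\setminus Z_e|\,(\mu_1-(K-1)\mu_2)\le f(A).
\]
Theorem \ref{known} now shows that the graph of $\hat\Theta^k$ is $H^k$. As this graph is connected, $\hat\Theta$ has no nontrivial block diagonal form.
\end{proof}

For example, the hypotheses hold if $\delta$ and $(K-1)\mu_2$ are at most $\mu_1/10$, $a>1.2\mu_1$ and $b+\delta\le1/3$. None of these conditions involves $p$.

\section{Conclusion}\label{con}

We have extended the exact block diagonal criterion for the cMGGMs to blocks joined by unknown, class-specific forests. The forests are identified by a linear program in general, and by a coupled Kruskal algorithm when the variances agree across classes. In the latter case, an acyclic solution is recognized and computed in time nearly linear in the input for fixed $K$.

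Two questions remain open. We have no comparable time bound when both the variances and the forests differ between classes. Also, when the estimated graphs contain cycles, the partition from the screening rule is valid and refines the block diagonal one, but we do not claim that it is the finest block acyclic partition.

\end{document}
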